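\documentclass{article}
\usepackage[a4paper,left=25mm,right=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\size}{size}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Composable Core-sets for Remote-Clique\\ in Euclidean Spaces of Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The remote-clique problem asks for $k$ points of a dataset with the largest sum of pairwise distances. Ceccarello, Pietracaprina, Pucci and Upfal gave $(1+\eps)$-composable core-sets for it which store $k$ delegates for each point of a fine net. We determine how far their size can be reduced in Euclidean space of fixed dimension $d$. For $d\ge3$, we show that $O(k\eps^{-(d-2)/2}+\eps^{-(d-1)/2})$ points suffice and can be selected in one pass. Once $k$ exceeds a constant depending on $d$, this size is optimal up to a factor polylogarithmic in $\min\{k,1/\eps\}$. In the plane, the optimal size is $\Theta(k+\eps^{-1/2})$ for $k\ge10$, so the costs of $k$ and of accuracy add instead of multiplying. The planar upper bound is existential, and our one-pass algorithm pays an extra factor $\log(1/\eps)$ on the term $k$. No such saving is possible for the angular distance on a sphere of fixed dimension $D$, where the optimal size is $\Theta(k\eps^{-D})$ for even $k$.
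\end{abstract}

\section{Introduction}

\emph{Diversity maximization} summarizes a dataset by a few of its points that lie far from one another. On massive inputs it is usually solved through \emph{composable core-sets}~\cite{IMMM}: each portion of the data is reduced to a small subset, and the solution is chosen from the union of these subsets. The size of the subsets governs the memory of the resulting Streaming and MapReduce algorithms. This paper asks how small they can be.

\paragraph{Diversity measure and distance.}
We study the \emph{remote-clique} measure, the sum of the pairwise distances among $k$ points. For large $k$, our Euclidean results extend to remote-bipartition. We consider the two distances used in the experiments of Ceccarello et al.~\cite{CPPU}, namely the Euclidean and the angular (cosine) distance. The dimension is fixed, and hidden constants may depend on it.

\paragraph{Related work.}
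Constant-factor composable core-sets for general metrics appear in~\cite{IMMM,AFZ}. For doubling dimension $D$, the ratio $1+\eps$ was obtained in~\cite{CPPU} with $O(k^2\eps^{-D})$ points. That analysis maps an optimal solution injectively to nearby points of the core-set, so it keeps $k$ \emph{delegates} around each point of a net. The same bound is used for the one-pass approximation schemes of Cevallos et al.~\cite{CEZ,CEM}.

Two better bounds follow readily from published tools, and we take them as the baseline. First, all but $k/2$ input points lie in a ball whose radius is of the order of the optimal average distance~\cite{CEM}. Hence delegates are needed in only $O(\eps^{-D})$ cells, for a total of $O(k\eps^{-D})$. Second, in $\RR^d$ a sum of distances is convex, so one may apply inside this ball the robust kernels of Agarwal, Har-Peled and Yu~\cite{AHY}, which have size $O(k\eps^{-(d-1)/2})$. Both constructions still pay $k$ points for each location or direction.

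As for lower bounds, $k$ points are trivially needed, and answering farthest-neighbor queries in the plane needs $\Omega(\eps^{-1/2})$ points (see, e.g.,~\cite{BS}). The latter argument concerns a single point of the solution, so it weakens as $k$ grows. We know of no earlier lower bound for remote-clique that multiplies $k$ by a power of $1/\eps$.

\begin{table}[t]
\centering\small
\begin{tabular}{lccc}
\toprule
Space & From~\cite{CPPU,CEM,AHY} & Upper bound here & Lower bound here\\
\midrule
$\RR^2$ & $k\eps^{-1/2}$ & $k+\eps^{-1/2}$ & the same\\
$\RR^d$, $d\ge3$ & $k\eps^{-(d-1)/2}$ & $k\eps^{-(d-2)/2}+\eps^{-(d-1)/2}$ & the same, over $\Lambda^{5(d-1)/2}$\\
$\mathbb S^D$, angular & $k\eps^{-D}$ & $k\eps^{-D}$ & the same\\
\bottomrule
\end{tabular}
\caption{Size of $(1+\eps)$-composable core-sets for remote-clique, up to constants. Here $\Lambda=\Theta(1+\log\min\{k,1/\eps\})$. The Euclidean lower bounds require $k\ge k_0(d)$, and the angular one requires $k$ even.}\label{tab}
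\end{table}

\paragraph{Our contribution.}
We determine the optimal exponents of $1/\eps$ in every fixed dimension $d\ge2$ (Table~\ref{tab}). The upper bound shows that $O(1+k\sqrt\eps)$ points per direction suffice on average. The reason is that the points of a solution repel one another. We express this through a bound on the number of foci of a multifocal ellipse that can lie barely outside it. In the plane, a curvature argument removes a remaining logarithm, so that $O(k)$ points give ratio $1+1/k^2$. The Euclidean lower bounds hide a regular polygon on a random great circle and force every good solution to trace it.

We leave open the polylogarithmic gap for $d\ge3$, and we claim no running time for the optimal planar construction.

Section~\ref{s:prelim} fixes the notation, and Section~\ref{s:char} gives a sufficient condition for core-sets together with the main geometric lemma. Section~\ref{s:stream} presents the algorithms, and Section~\ref{s:plane} the planar improvement. Section~\ref{s:lower} proves the lower bounds, and Section~\ref{s:bip} treats remote-bipartition.

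\section{Preliminaries}\label{s:prelim}

Throughout, $d\ge2$, $k\ge2$ and $0<\eps\le1$. For a finite set $X$, let $\dv(X)$ be the sum of the distances over its unordered pairs. Let $\dv_k(S)$ be the maximum of $\dv(X)$ over the $k$-subsets $X$ of $S$.

\begin{definition}[\cite{IMMM,CPPU}]
A map $S\mapsto c(S)\subseteq S$ is a \emph{$\beta$-composable core-set} if
\[
\dv_k\Big(\bigcup_i c(S_i)\Big)\ge\frac1\beta\,\dv_k\Big(\bigcup_i S_i\Big)
\]
for all pairwise disjoint finite sets $S_1,\dots,S_\ell$ of at least $k$ points each. Its \emph{size} is $\sup_S|c(S)|$.
\end{definition}

We write $\size_d(k,\eps)$ for the least size of a $(1+\eps)$-composable core-set in $\RR^d$. The case $\ell=1$ shows that it is at least $k$.

The \emph{potential} of a set $Z\subset\RR^d$ of $k-1$ points is $U_Z(x)=\sum_{z\in Z}|x-z|$. It is convex and $k$-Lipschitz. A nonempty sublevel set $L=\{x:U_Z(x)\le\lambda\}$ is an \emph{ellipse with foci $Z$}. Every ellipse is compact and convex, and its foci may lie outside it.

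\section{Core-set characterization}\label{s:char}

We replace the proxy functions of~\cite{IMMM,CPPU} by an adaptive requirement. The substitute for a point need not be close to it, and may depend on the rest of the solution.

\begin{definition}
A set $T\subseteq S$ is a \emph{$\gamma$-swap kernel} of $S$ if, for every set $Z$ of $k-1$ points of the space and every $x\in S\setminus Z$, some $t\in T\setminus Z$ satisfies $U_Z(t)\ge U_Z(x)-\gamma k$.
\end{definition}

The next fact is immediate from the definition.

\begin{fact}\label{f:closure}
If $T_i$ is a $\gamma_i$-swap kernel of $S_i$ for each $i$, then $\bigcup_iT_i$ is a $(\max_i\gamma_i)$-swap kernel of $\bigcup_iS_i$. A $\gamma$-swap kernel of a $\gamma'$-swap kernel of $S$ is a $(\gamma+\gamma')$-swap kernel of $S$.
\end{fact}

\begin{lemma}\label{l:swap}
Suppose that each $c(S)$ is a $\gamma_S$-swap kernel of $S$ with $\gamma_Sk^2\le(\eps/2)\dv_k(S)$. Then $c$ is a $(1+\eps)$-composable core-set.
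\end{lemma}
\begin{proof}
Let $S=\bigcup_iS_i$ and $T=\bigcup_ic(S_i)$. By Fact~\ref{f:closure}, $T$ is a $\gamma$-swap kernel of $S$ with $\gamma k^2\le(\eps/2)\dv_k(S)$. Start from an optimal solution $X$. While there is some $x\in X\setminus T$, apply the definition with $Z=X\setminus\{x\}$ and replace $x$ by $t$. There are at most $k$ steps, and each loses at most $\gamma k$. Finally, $1-\eps/2\ge1/(1+\eps)$.
\end{proof}

Given $T$ with $|T|\ge k$ and $Z$, define
\[
L(T,Z)=\Big\{x:U_Z(x)\le\max_{t\in T\setminus Z}U_Z(t)\Big\}.
\]
Every point of $T$ outside this ellipse is one of its foci. By the Lipschitz property, $T$ is a $\gamma$-swap kernel if, for every $Z$, all points of $S\setminus T$ are within distance $\gamma$ of $L(T,Z)$.

We say that a point $x$ is \emph{$\alpha$-blunt} for $L$ if, for every vector $w$ with $|w|\le1$, some $s\in L$ satisfies
\[
\ip{w}{s-x}\ge-\alpha|s-x|.
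\]
It suffices to check unit vectors, and every point is $1$-blunt. Informally, adding a blunt point to $L$ creates no sharp tip in the convex hull.

\begin{lemma}\label{l:foci}
Let $L$ be an ellipse, $H$ an open halfspace disjoint from $L$, and $\alpha>0$. Fewer than $7\alpha k$ foci of $L$ lie in $H$ and are $\alpha$-blunt for $L$.
\end{lemma}
\begin{proof}
Let $L=\{U_Z\le\lambda\}$, let $X$ be the set of these foci, and assume $m=|X|>0$. Let $v$ be the normal pointing into $H$, and let $p$ maximize $\ip{v}{\cdot}$ on $L$. Then $U_Z(p)=\lambda$, and $\ip{v}{x-p}>0$ for all $x\in H$.

The potential has a subgradient $\tau v$ at $p$ with $\tau\ge0$. Indeed, if $p$ minimizes $U_Z$ we take $\tau=0$. Otherwise the normal cone of $L$ at $p$ is generated by the subgradients at $p$~\cite[Cor.~23.7.1]{Rock}. By the sum rule, $\tau v=\sum_{z\in Z}e_z$, where $|e_z|\le1$ and $\ip{e_z}{p-z}=|p-z|$. For $s\in L$ and $x\in X$ we obtain
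\begin{equation}\label{e:breg}
\sum_{z\in Z}\big(|s-z|-\ip{e_z}{s-z}\big)=U_Z(s)-\lambda-\tau\ip{v}{s-p}\le-\tau\ip{v}{s-x}.
\end{equation}
All summands are nonnegative, so the inequality survives if we sum over $z\in X$ only.

For $x,z\in X$, let $n_{xz}=(x-z)/|x-z|$, with $n_{xx}=0$, and let $\rho_{xz}=(1-\ip{e_z}{n_{xz}})/2\in[0,1]$. Combine the inequalities
\[
|s-z|\ge\ip{n_{xz}}{s-x}+|x-z|,\qquad |s-z|\ge|s-x|-|x-z|
\]
with weights $1-\rho_{xz}$ and $\rho_{xz}$. Since $(1-2\rho_{xz})|x-z|=\ip{e_z}{x-z}$, this gives
\[
|s-z|-\ip{e_z}{s-z}\ge\ip{(1-\rho_{xz})n_{xz}-e_z}{s-x}+\rho_{xz}|s-x|.
\]
Substituting in~\eqref{e:breg}, we get for all $s\in L$
\[
\ip{w_x}{s-x}\le-|s-x|\sum_{z\in X}\rho_{xz},
\quad\text{where}\quad
w_x=\sum_{z\in Z\setminus X}e_z+\sum_{z\in X}(1-\rho_{xz})n_{xz}.
\]
We have $|w_x|\le k$ and $x\notin L$. Applying the bluntness of $x$ to $w_x/k$ therefore yields $\sum_{z\in X}\rho_{xz}\le\alpha k$.

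On the other hand, $n_{zx}=-n_{xz}$ and $\sum_{x,z\in X}|e_z-e_x|^2\le2m^2$. By Cauchy--Schwarz,
\[
\sum_{x,z\in X}\ip{e_z}{n_{xz}}=\frac12\sum_{x,z\in X}\ip{e_z-e_x}{n_{xz}}\le\frac{m^2}{\sqrt2}.
\]
Hence $m\alpha k\ge\sum_{x,z\in X}\rho_{xz}\ge m^2(1-1/\sqrt2)/2>m^2/7$.
\end{proof}

\section{Applications to data streams and MapReduce}\label{s:stream}

Suppose first that $S$ lies in the ball of center $o$ and radius $R$. For $j\ge1$, choose a set $Y_j$ of $O(2^{j(d-1)})$ \emph{sites} on the sphere of center $o$ and radius $2R$, such that every point of this sphere is within distance $2^{-j}R$ of a site. Algorithm \textsc{Peel}$(S,J)$ starts from $T=\emptyset$ and proceeds as follows.
\begin{quote}
For $j=1,\dots,J$, and for each $y\in Y_j$ in turn, add to $T$ the $\lceil14k2^{-j}\rceil$ points of $S\setminus T$ nearest to $y$, or all of them if fewer remain. Break ties lexicographically.
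\end{quote}
Taking nearest neighbors of points on an enclosing sphere goes back to Dudley~\cite{Dud} and Bronshteyn and Ivanov~\cite{BI}, and peeling is the method of~\cite{AHY}. The new feature is that the quota of a site shrinks with the scale.

\begin{lemma}\label{l:peel}
The output $T$ of \textsc{Peel}$(S,J)$ is a $(\frac32\,4^{-J}R)$-swap kernel of $S$.
\end{lemma}
\begin{proof}
Assume $T\ne S$, so that every quota is filled and $|T|\ge k$. Fix $Z$, let $L=L(T,Z)$, and let $S_j$ be the set of points not selected by the end of level $j$. We show by induction that all points of $S_j$ are $2^{-j}$-blunt for $L$. This is trivial for $S_0=S$.

Let $j\ge1$, $x\in S_j$ and $y\in Y_j$. Suppose that $|x-y|<\dist(y,L)$. Then the points selected by $y$ lie in the open ball of radius $\dist(y,L)$ around $y$, hence in an open halfspace disjoint from $L$. They belong to $T\setminus L$, so they are foci. They belong to $S_{j-1}$, so they are $2^{1-j}$-blunt. There are at least $7\cdot2^{1-j}k$ of them, contradicting Lemma~\ref{l:foci}. Thus some $s\in L$ has $|s-y|\le|x-y|$, that is,
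\[
\ip{y-x}{s-x}\ge|s-x|^2/2.
\]

Given a unit vector $w$, choose $y\in Y_j$ within distance $2^{-j}R$ of the point where the ray from $x$ in direction $w$ meets the sphere. All points of the sphere are at distance between $R$ and $3R$ from $x$. Therefore $(y-x)/|y-x|$ is within $2^{-j}$ of $w$, and the point $s\in L$ found above satisfies
\begin{equation}\label{e:dudley}
\ip{w}{s-x}\ge\frac{|s-x|^2}{6R}-2^{-j}|s-x|.
\end{equation}
This completes the induction.

Finally, let $x\in S_J\setminus L$, and let $w$ point from the nearest point of $L$ towards $x$. With $j=J$, the left side of~\eqref{e:dudley} is at most $-\dist(x,L)$, and the right side is at least $-\frac32\,4^{-J}R$.
\end{proof}

Define
\[
s^*=\begin{cases}k\log(2/\eps)+\eps^{-1/2}&\text{if }d=2,\\ k\eps^{-(d-2)/2}+\eps^{-(d-1)/2}&\text{if }d\ge3.\end{cases}
\]
When $4^J=\Theta(1/\eps)$, the quotas add up to $O\big(\sum_{j\le J}2^{j(d-1)}(1+k2^{-j})\big)=O(s^*)$. It remains to find a suitable ball. We maintain a version of the main cluster of~\cite{CEM}, doubling its radius in the manner of~\cite{CCFM,CPPU}.

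\begin{theorem}\label{t:stream}
For fixed $d\ge2$, a deterministic one-pass algorithm, which stores $O(s^*)$ points and spends time polynomial in $k$ and $1/\eps$ per point, computes a $\gamma$-swap kernel of any $S\subset\RR^d$, $|S|\ge k$, with $\gamma k^2\le(\eps/4)\dv_k(S)$. In particular, $\size_d(k,\eps)=O(s^*)$.
\end{theorem}
\begin{proof}
For a fixed ball, \textsc{Peel} can be run on a stream. Each site keeps its quota of nearest points among those offered to it. A new point is offered to the first site, and a point rejected or evicted by a site is offered to the next one. By induction over the sites, the points kept are those of the offline algorithm.

Let $A$ consist of the first $k$ points. Choose $o\in A$ minimizing $\sum_{a\in A}|o-a|$, and let $R_0$ be $4/k$ times this sum. Then $k^2R_0\le8\dv(A)$. By Markov's inequality, at least $\lceil k/2\rceil$ points of $A$ lie within $R_0/2$ of $o$.

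Start with $R=R_0$. Points within distance $R$ of $o$ are fed to \textsc{Peel}, and the others go to a buffer. When the buffer holds $k$ points, let $r>R$ be the $\lfloor k/2\rfloor$-th largest of their distances from $o$. Set $R=2r$, and restart \textsc{Peel} on all stored points inside the new ball. Fewer than $k/2$ points stay in the buffer. The $\lfloor k/2\rfloor$ farthest points, together with $\lceil k/2\rceil$ points within $R_0/2$ of $o$, show that
\[
\dv_k(S)\ge\lfloor k/2\rfloor\lceil k/2\rceil\,r/2\ge k^2R/18.
\]
Thus $k^2R\le18\dv_k(S)$ at all times.

The radius at least doubles at each restart. By Lemma~\ref{l:peel} and Fact~\ref{f:closure}, the stored points, including the buffer, form a $(3\cdot4^{-J}R)$-swap kernel of $S$, where $R$ is the final radius. Take the least $J$ with $4^{J}\ge216/\eps$. The last claim follows from Lemma~\ref{l:swap}.
\end{proof}

\paragraph{Streaming and MapReduce algorithms.}
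Running the approximation scheme of~\cite{CEM} on the stored points gives a one-pass $(1+O(\eps))$-approximation. In MapReduce, split an input of $n\ge s^*$ points evenly among $\lfloor\sqrt{n/s^*}\rfloor$ reducers and collect their core-sets in a second round. Each reducer then receives $O(\sqrt{ns^*})$ points, compared with $O(k\sqrt{n\eps^{-D}})$ for the deterministic two-round algorithm of~\cite{CPPU}.

\section{Saving memory: the planar case}\label{s:plane}

We remove the logarithm for $d=2$ in two steps. The first reduces the input, with no loss, to $O(k)$ points and a set in convex position. In the spirit of Perron's method, it intersects all the relevant ellipses and uses a curvature inequality that survives intersection.

\begin{lemma}\label{l:perron}
Every finite $S\subset\RR^2$ with $|S|\ge k$ has a $0$-swap kernel $E$ such that all but $O(k)$ points of $E$ lie on the boundary of one convex body.
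\end{lemma}
\begin{proof}
Let $E$ consist of the points $x$ that maximize $U_Z$ over $S\setminus Z$ for some $Z$. It is a $0$-swap kernel. For each $x\in E$ fix such a set $Z_x$, and let $L_x=\{U_{Z_x}\le U_{Z_x}(x)\}$. Then $S\setminus L_x\subseteq Z_x$. A potential is convex and is constant on no open set, so $U_{Z_x}<U_{Z_x}(x)$ in the interior of $L_x$. Hence $x\in\partial L_x$. For $K=\bigcap_{x\in E}L_x$ we conclude that $E\cap K\subseteq\partial K$.

An open halfplane disjoint from $K$ contains at most $3k$ points of $S$. Indeed, by Helly's theorem it already misses the intersection of at most three of the ellipses. If $K$ has empty interior, then all but $6k$ points of $S$ lie on a line, and we are done. Otherwise we show that $|S\setminus K|=O(k)$.

Circumscribe about $K$ a rectangle with sides of slopes $\pm1$. At most $12k$ points of $S$ lie outside it. Choose a point of $K$ on each side. These points span a quadrilateral inside $K$, and the rest of the rectangle consists of four corner triangles. By symmetry, consider only the top one, whose lower side joins the chosen points $a$ and $b$ with abscissae $a_1<b_1$. Over $[a_1,b_1]$, the upper boundary of $K$ is the graph of a concave function $\varphi$ with slopes in $[-1,1]$. Its second derivative exists almost everywhere, and $\int(-\varphi'')\le2$.

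For almost every $t$, the function $\varphi$ has a second-order expansion at $t$, and $p=(t,\varphi(t))$ belongs to no set $Z_x$. The point $p$ lies on the boundary of one of the ellipses, say $\{U_Z\le\lambda\}$. So the function $u\mapsto U_Z(u,\varphi(u))$ has a maximum at $t$. The first-order condition gives $\nabla U_Z(p)=\mu(-\varphi'(t),1)$ with $|\mu|\le k$. Moreover $\mu>0$, because interior points of $K$ lie below the tangent and have potential less than $\lambda$. The second-order condition gives
\begin{equation}\label{e:curv}
-k\varphi''(t)\ge-\mu\varphi''(t)\ge\sum_{z\in Z}\frac{\eta_z^2}{|z-p|^3},
\quad\text{where}\quad \eta_z=z_2-\varphi(t)-\varphi'(t)(z_1-t).
\end{equation}
Every $z\in S$ with $\eta_z>0$ occurs in this sum, since $U_Z(z)\ge\lambda+\mu\eta_z>\lambda$.

Now let $z\in S\setminus K$ lie in the triangle, and put $h=z_2-\varphi(z_1)>0$. The slope bounds give $h\le2\min\{z_1-a_1,b_1-z_1\}$, so the interval $|t-z_1|\le h/4$ lies in $(a_1,b_1)$. On this interval $\eta_z\ge h/2$ and $|z-p|\le3h/2$. Hence $z$ contributes at least $1/27$ to the integral of the sum in~\eqref{e:curv}. The triangle therefore contains at most $54k$ points of $S\setminus K$.
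\end{proof}

\begin{lemma}\label{l:convex}
Let the finite set $S$ lie on the boundary of a planar convex body and in a disc of radius $R$. For every $N\ge10k$, $S$ has a $(16R/N^2)$-swap kernel of size $O(N)$.
\end{lemma}
\begin{proof}
Assume $|S|\ge3$. In cyclic order, the points form a closed convex polygon, possibly flat, of perimeter at most $2\pi R$. An \emph{arc} is a set of cyclically consecutive points. Let $\omega(x)$ be the exterior angle at $x$ plus $1/R$ times the total length of the two edges at $x$. We extend weights to sets by summation, so $2\pi\le\omega(S)\le6\pi$. Rounding down the prefix sums of $N\omega$ gives integer weights $\nu(x)\ge0$ such that $\nu(S)\le6\pi N$, and $\nu(I)\ge N\omega(I)-2$ for every arc $I$.

Let $T$ be the union of all arcs $I$ with $|I|\le\nu(I)$. A minimal subfamily with the same union covers each point at most twice, so $|T|\le12\pi N$. Assume $T\ne S$. We claim that
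\begin{equation}\label{e:runs}
|T\cap I|\ge\nu(I)\ge N\omega(I)-2\qquad\text{for every arc }I\not\subseteq T.
\end{equation}
Points outside $T$ have $\nu=0$. Each maximal run $Q$ of points of $T$ in $I$ is adjacent to some $z\notin T$. The arc $Q\cup\{z\}$ is not contained in $T$, so $\nu(Q)<|Q|+1$, that is, $\nu(Q)\le|Q|$. Summing over the runs proves~\eqref{e:runs}. In particular, $|T|\ge k$.

Fix $Z$, write $L=L(T,Z)=\{U_Z\le\lambda\}$, and let $x\in S\setminus T$ lie outside $L$. Let $I$ be the maximal arc that contains $x$ and avoids $L$, and let $a,b\in S\cap L$ be its neighbors. Put $\theta=\omega(I)$ and $m=|T\cap I|$. The points of $T\cap I$ are foci, so~\eqref{e:runs} gives $\theta\le(k+2)/N\le1/5$.

The path from $a$ through $I$ to $b$ turns by at most $\theta$ in total and has length at most $R\theta$. We may thus take $a=(0,0)$ and $b=(\ell,0)$ with $0<\ell\le R\theta$. Every $z\in I$ then satisfies
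\[
0<z_1<\ell,\qquad |z_2|\le\min\{z_1,\ell-z_1\}\tan\theta.
\]

We show that $m\le5k\theta$. Suppose $m>0$. By symmetry, at least $m/2$ points of $T\cap I$ have $z_1\le\ell/2$. Let $\delta$ be their least abscissa, and let $p=(\delta,0)$. A point outside $L$ lies within $\delta\tan\theta$ of $p$, while $a,b\in L$. Therefore
\[
k\delta\tan\theta\ge\lambda-U_Z(p)\ge\sum_{z\in Z}\Big[\Big(1-\frac\delta\ell\Big)|a-z|+\frac\delta\ell|b-z|-|p-z|\Big].
\]
Every summand is nonnegative by convexity. Each point of $T\cap I$ with $z_1\le\ell/2$ has $|b-z|\ge|a-z|\ge|p-z|$, so its summand is at least
\[
|a-z|-|p-z|=\frac{2\delta z_1-\delta^2}{|a-z|+|p-z|}\ge\frac{\delta z_1}{2|a-z|}\ge\frac{\delta\cos\theta}2.
\]
Hence $m\le4k\tan\theta/\cos\theta\le5k\theta$.

Now~\eqref{e:runs} yields $N\theta-2\le N\theta/2$, so $\theta\le4/N$. The segment $ab$ lies in $L$, and its distance from $x$ is at most $(\ell/2)\tan\theta\le R\theta^2\le16R/N^2$.
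\end{proof}

\begin{theorem}\label{t:plane}
$\size_2(k,\eps)=O(k+\eps^{-1/2})$.
\end{theorem}
\begin{proof}
Take the kernel of Theorem~\ref{t:stream} and retain its buffer. The other points lie in a disc of radius $R$ with $k^2R\le18\dv_k(S)$. If there are at least $k$ of them, apply Lemma~\ref{l:perron} to them and retain the $O(k)$ exceptional points. To the part in convex position apply Lemma~\ref{l:convex} with $N=\max\{10k,34/\sqrt\eps\}$. By Fact~\ref{f:closure}, the result is a $\gamma$-swap kernel with
\[
\gamma k^2\le(\eps/4+288/N^2)\dv_k(S)\le(\eps/2)\dv_k(S).
\]
Lemma~\ref{l:swap} concludes the proof.
\end{proof}

\section{Lower bounds}\label{s:lower}

Our instances have two parts, $S$ and $B$. The core-set $T=c(S)$ does not depend on $B$, and it must satisfy
\begin{equation}\label{e:success}
\dv_k(T\cup B)\ge\dv_k(S\cup B)/(1+\eps).
\end{equation}
We describe the instances with repeated points. Moving each copy by at most $\xi$ makes the points distinct and changes the value of any solution by at most $\xi k^2$. For sufficiently small $\xi$, this does not affect the arguments.

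\subsection{Euclidean distance}

Among $m$ points on a circle, the regular polygon maximizes the sum of distances~\cite{FT}. Let $F_m$ be its value on the unit circle. We need a stable version of this fact in which the points may leave the circle. Put
\[
\Lambda=386+\ln\min\{k,1/\eps\}.
\]

\begin{lemma}\label{l:polygon}
Let $C$ be a great circle of the unit sphere of $\RR^d$, and let $X$ be a multiset of $m$ points of the sphere, $2\le m\le k$. There are an ordering $x_1,\dots,x_m$ of $X$ and a regular $m$-gon $p_1,\dots,p_m$ inscribed in $C$ such that, with $\beta_i=\dist(x_i,C)$,
\[
\dv(X)\le F_m-\frac m{48}\sum_i|x_i-p_i|^2+\Lambda m\sum_i\beta_i^2+\eps m^2.
\]
\end{lemma}
\begin{proof}
Parametrize $C$ by angle as $e(\theta)$. Write $x_i=\rho_ie(\theta_i)+z_i$, where $\rho_i\in[0,1]$, $z_i$ is orthogonal to the plane of $C$, and $0\le\theta_1\le\dots\le\theta_m<2\pi$. Then $\beta_i^2=(1-\rho_i)^2+|z_i|^2$. Write $\theta_i=\phi+2\pi i/m+\delta_i$ with $\sum_i\delta_i=0$, and set $p_i=e(\phi+2\pi i/m)$. Let $a_{ij}=|e(\theta_i)-e(\theta_j)|$ and $g_{ij}=|p_i-p_j|$.

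\emph{The loss along the circle.} For $u,u_0\in[0,\pi]$ and $t\in[0,1]$, concavity gives $\sin(u_0+t(u-u_0))\ge(1-t)\sin u_0$. Taylor's formula with integral remainder then yields
\[
\sin u\le\sin u_0+(u-u_0)\cos u_0-\tfrac13(u-u_0)^2\sin u_0.
\]
For $i<j$, take $u=(\theta_j-\theta_i)/2$ and $u_0=u_{ij}=\pi(j-i)/m$. Since $\sin u_0\ge\sin^2u_0=(1-\cos2u_0)/2$,
\[
a_{ij}\le g_{ij}+(\delta_j-\delta_i)\cos u_{ij}-\tfrac1{12}(1-\cos2u_{ij})(\delta_j-\delta_i)^2.
\]
Sum over $i<j$. In the linear terms, each $\delta_i$ has coefficient $\sum_{r=1}^{m-1}\cos(\pi r/m)=0$. For the quadratic terms,
\[
\sum_{i<j}(1-\cos2u_{ij})(\delta_j-\delta_i)^2=m\sum_i\delta_i^2+\Big|\sum_i\delta_ip_i\Big|^2.
\]
Hence $\sum_{i<j}a_{ij}\le F_m-\frac m{12}\sum_i\delta_i^2$.

\emph{The gain from leaving the circle.} We have
\[
|x_i-x_j|^2=\rho_i\rho_ja_{ij}^2+(\rho_i-\rho_j)^2+|z_i-z_j|^2\le a_{ij}^2+(\beta_i+\beta_j)^2.
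\]
So the \emph{excess} $|x_i-x_j|-a_{ij}$ is at most $\beta_i+\beta_j$, and also at most $(\beta_i+\beta_j)^2/(2a_{ij})$. Let $\sigma_i=\max\{|\delta_i|,96\beta_i,\eps\}$, and call a pair \emph{close} if $g_{ij}<4\max\{\sigma_i,\sigma_j\}$. Note that $g_{ij}\ge4r/m$ when $i$ and $j$ are at cyclic distance $r$.

Charge each close pair to an index $i$ with the larger $\sigma_i$. Its excess is at most $\sigma_i/48$, and at most $2m\sigma_i$ pairs are charged to $i$. The close pairs thus have total excess at most
\[
\frac m{24}\sum_i\sigma_i^2\le\frac m{24}\sum_i\delta_i^2+384m\sum_i\beta_i^2+\eps m^2.
\]
Any other pair has $g_{ij}\ge4\eps$ and $a_{ij}\ge g_{ij}-|\delta_i|-|\delta_j|\ge g_{ij}/2$. Its excess is at most $2(\beta_i^2+\beta_j^2)/g_{ij}$. These pairs have total excess at most
\[
\sum_i\beta_i^2\sum_{1\le r\le m/2}\frac1{\max\{\eps,r/m\}}\le m\big(1+\ln\min\{m,1/\eps\}\big)\sum_i\beta_i^2.
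\]
Adding the three estimates and using $|x_i-p_i|^2\le2\delta_i^2+2\beta_i^2$ proves the lemma.
\end{proof}

\paragraph{The instance.}
If $d=2$, assume $k\ge10$ and put $m=k$ and $R=1$. If $d\ge3$, put $R=10\Lambda$ and choose integers $m\ge10$ and $b$ with
\[
k=m+2(d-2)b,\qquad 40\Lambda^2m\le b\le80\Lambda^2m.
\]
This is possible for all $k\ge k_0(d)$. Indeed, $k/\Lambda^2\to\infty$ uniformly in $\eps$, so we can take $m\equiv k\pmod{2(d-2)}$ within $2d$ of $k/(120(d-2)\Lambda^2)$.

The \emph{height} of a point is its first coordinate. The part $S$ consists of $k$ copies of each point of a finite $\eps$-net of the unit hemisphere of nonnegative height. To define $B$, draw a uniformly random orthonormal basis $q_1,\dots,q_d$. Let $C$ be the great circle through $q_1$ and $q_2$, and let $P$ be the vertex set of the regular $m$-gon on $C$ that contains $q_1$. The part $B$ consists of
\begin{itemize}
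\item $k$ copies of each point of $P$ of negative height (almost surely there is one);
\item $b$ copies of each of the \emph{anchors} $\pm Rq_3,\dots,\pm Rq_d$, of which there are none if $d=2$.
\end{itemize}

\begin{lemma}\label{l:trace}
There is a value $h=\Theta(\sqrt{\eps R}\,k/m)$ with the following property. If $T\subseteq S$ satisfies~\eqref{e:success} and $C$ reaches height $4h$, then at least $m/5$ points of $T$ lie within distance $2h$ of $P$.
\end{lemma}
\begin{proof}
We first show that some optimal solution $X\subseteq T\cup B$ contains all copies of all anchors. If $X$ misses a copy, it has more than $m$ points on the unit sphere. Moreover, there is an anchor $a$ such that $X$ has $n_+<b$ copies of $a$ and $n_-\ge n_+$ copies of $-a$. Replace a point $x$ of the sphere by a copy of $a$.

Each distance to another point of the sphere grows by at least $R-3$. Distances to anchors on other axes do not decrease, as $\sqrt2R\ge R+1$. The total distance to the copies of $\pm a$ changes by at least
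\[
n_-\big(2R-|x-a|-|x+a|\big)\ge n_-\big(2R-2\sqrt{R^2+1}\big)\ge-b/R.
\]
Since $m(R-3)\ge b/R$, the value does not decrease. We may therefore assume that $X$ consists of all the anchor copies and $m$ points of the sphere.

Next, the anchors penalize leaving $C$. For unit vectors $x$ and $q$, the inequality $\sqrt{1+u}+\sqrt{1-u}\le2-u^2/4$, with $u=2R\ip xq/(R^2+1)$, gives
\[
|x-Rq|+|x+Rq|\le2\sqrt{R^2+1}-\frac{\ip xq^2}{2R}.
\]
Also $\dist(x,C)^2\le2\sum_{j\ge3}\ip x{q_j}^2$. So the total distance from $x$ to the anchor copies falls short of its constant value on $C$ by at least
\[
\frac b{4R}\dist(x,C)^2\ge\Lambda m\dist(x,C)^2.
\]
This cancels the term in $\beta_i^2$ of Lemma~\ref{l:polygon}; for $d=2$ that term is zero. Let $V$ be the value of $P$ together with all the anchor copies. The points $x_1,\dots,x_m$ of $X$ on the sphere then satisfy
\[
\dv(X)\le V-\frac m{48}\sum_i|x_i-p_i|^2+\eps m^2
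\]
for some regular $m$-gon $p_1,\dots,p_m$ on $C$.

Rounding to the net the points of $P$ of nonnegative height shows that $\dv_k(S\cup B)\ge V-\eps k^2$. Also $\dv_k(S\cup B)\le Rk^2$. By~\eqref{e:success}, $\dv(X)\ge V-2\eps Rk^2$, whence $\sum_i|x_i-p_i|^2=O(\eps Rk^2/m)$. With a large enough constant in $h$, at least $0.9m$ indices are \emph{good}, meaning that $|x_i-p_i|\le h$.

Since $C$ reaches height $4h$, its arcs of height above $h$ and below $-h$ each cover more than $0.4$ of it. Each arc contains at least $0.4m-1\ge0.3m$ of the $p_i$, hence at least $m/5$ with good indices. A good index on the lower arc gives a point $x_i$ of negative height, which must belong to $P$. Both polygons are regular and inscribed in $C$, so every $p_j$ is then within $h$ of $P$. The good indices on the upper arc give at least $m/5$ points of positive height. They belong to $T$ and lie within $2h$ of $P$.
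\end{proof}

\begin{theorem}\label{t:lower}
For $k\ge10$, $\size_2(k,\eps)=\Theta(k+\eps^{-1/2})$. For fixed $d\ge3$ and $k\ge k_0(d)$,
\[
\size_d(k,\eps)=\Omega\left(\frac{k\eps^{-(d-2)/2}+\eps^{-(d-1)/2}}{\Lambda^{5(d-1)/2}}\right).
\]
\end{theorem}
\begin{proof}
Let $T\subseteq S$ have at most $s$ points, where $s\ge k$, and suppose that~\eqref{e:success} holds with probability at least $1/2$. The circle $C$ fails to reach height $4h$ with probability $O(h)$. A fixed point of the sphere is within $2h$ of a given vertex of $P$ with probability $O(h^{d-1})$, and within $2h$ of $C$ with probability $O(h^{d-2})$. By Lemma~\ref{l:trace} and Markov's inequality,
\[
\frac12\le O(h)+O\Big(\frac sm\min\{mh^{d-1},h^{d-2}\}\Big).
\]
If $h$ is below a suitable constant, then $s=\Omega(h^{-(d-1)}+mh^{-(d-2)})$. Otherwise the same bound follows from $s\ge k$.

For $d=2$ we have $m=k$ and $h=\Theta(\sqrt\eps)$, and Theorem~\ref{t:plane} gives the matching upper bound. For $d\ge3$ we have $m=\Theta(k/\Lambda^2)$ and $h=\Theta(\sqrt\eps\,\Lambda^{5/2})$.
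\end{proof}

The proof only needs success with probability $1/2$. By fixing the random bits, the lower bounds therefore extend to randomized constructions that succeed with this probability on each input. They also bound the number of points stored by a one-pass algorithm that must choose its output among the input points it has stored: present $S$ first and $B$ second.

\subsection{Angular distance}

The unit sphere $\mathbb S^D$ with the angular distance has doubling dimension $O(D)$. In this space a full net with $\Omega(k)$ delegates per point is necessary.

\begin{theorem}
For fixed $D\ge1$ and even $k$, the least size of a $(1+\eps)$-composable core-set for remote-clique on $\mathbb S^D$ with the angular distance is $\Theta(k\eps^{-D})$.
\end{theorem}
\begin{proof}
The upper bound is the first baseline of the introduction. Take the final ball and buffer from the proof of Theorem~\ref{t:stream}, whose construction uses only the triangle inequality. Split the ball into $O(\eps^{-D})$ cells of diameter at most $\eps R/36$. Keeping the buffer and $k$ points per cell (all of them, if fewer) gives an $(\eps R/36)$-swap kernel. Lemma~\ref{l:swap} holds in any metric space and applies.

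For the lower bound, let $M=M(D)$ be such that the tangent directions at any point split into $M$ classes of angular diameter at most $\pi/3$. Put $r_0=1/(4M)$ and $\zeta=256M\eps$. We may assume $\zeta\le r_0$, since otherwise the trivial bound $k$ suffices. In a cap of diameter $r_0$, choose $\Omega(\eps^{-D})$ locations at mutual distance at least $\zeta$. Let $S$ contain $k$ copies of each. We show that $T$ must keep more than $k/4$ copies of every location $u$.

Let $B$ consist of $k$ copies of $-u$, so that $\dv_k(S\cup B)\ge\pi k^2/4$. Consider a solution $X$ with $n=k/2+t$ points in $S$. For these points, let $r_x$ be the distance from $u$, and let $N(r)$ count those with $r_x>r$. Put
\[
A=\sum_xr_x=\int_0^{r_0}N(r)\,dr,\qquad Q=\int_0^{r_0}N(r)^2\,dr.
\]
By Cauchy--Schwarz, $A^2\le Q/(4M)$.

Two such points $x,y$ are at distance at most $r_x+r_y$. If their directions from $u$ are in the same class, the distance is at most $\max\{r_x,r_y\}$, because the exponential map of the sphere is $1$-Lipschitz. This saves $\min\{r_x,r_y\}$. Among $N$ points, at least $N^2/(2M)-N/2$ pairs share a class, so the total saving is at least $Q/(2M)-A/2$. Using $2tA\le t^2+A^2$, we get
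\begin{align*}
\dv(X)&\le(k-n)(n\pi-A)+(n-1)A-\frac Q{2M}+\frac A2\\
&\le\frac{\pi k^2}4-\pi t^2+2tA-\frac Q{2M}
\le\frac{\pi k^2}4-t^2-\frac Q{4M}.
\end{align*}
Suppose that $X$ has at most $k/4$ copies of $u$. Then either $t\le-k/8$, or $N(r)\ge k/8$ for all $r<\zeta$. In both cases $\dv(X)\le\pi k^2/4-\eps k^2<\pi k^2/(4(1+\eps))$. Hence~\eqref{e:success} requires more than $k/4$ copies of $u$ in $T$.
\end{proof}

\section{Extension to remote-bipartition}\label{s:bip}

Let $q=\lfloor k/2\rfloor$ and $q'=\lceil k/2\rceil$. The remote-bipartition value $\operatorname{bp}(X)$ of a $k$-set $X$ is the least total distance across a partition of $X$ into sets $Q,Q'$ of sizes $q,q'$.

\begin{theorem}
For $\eps\le1/2$ and $k\ge18/\eps$, the least size of a $(1+\eps)$-composable core-set for remote-bipartition in $\RR^d$ lies between $\size_d(k,2\eps)$ and $\size_d(k,\eps/3)$.
\end{theorem}
\begin{proof}
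Averaging over all partitions gives $\operatorname{bp}(X)\le\frac k{2(k-1)}\dv(X)$. Euclidean distance is of negative type~\cite{Sch}: $\sum_{x,y}c_xc_y|x-y|\le0$ whenever $\sum_xc_x=0$. For an optimal partition, take $c_x=1/q$ on $Q$ and $c_x=-1/q'$ on $Q'$. This gives
\[
\operatorname{bp}(X)\ge\frac{q'}q\dv(Q)+\frac q{q'}\dv(Q')\ge\frac q{q'}\big(\dv(X)-\operatorname{bp}(X)\big),
\]
so $\operatorname{bp}(X)\ge\frac qk\dv(X)\ge\frac{k-1}{2k}\dv(X)$. A core-set for either measure is thus a core-set for the other, with ratio larger by a factor at most $(k/(k-1))^2\le1+6/k\le1+\eps/3$.
\end{proof}

\end{document}
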